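\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\Lip}{\mathrm{Lip}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newenvironment{claim}[1]{\par\medskip\noindent{\bf Claim #1:}\ \itshape}{\par\medskip}
\newcommand{\rem}{\par\medskip\noindent{\bf Remark:}\ }
\newcommand{\concl}{\par\medskip\noindent{\bf Conclusion of the proof:}\ }

\begin{document}
\title{Adaptive density estimation for linear processes with arbitrary innovations: faster than with independent data}
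\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the marginal density $s$ of a stationary linear process in $\R^d$ when $s$ has Besov regularity $\alpha$ and the innovations are allowed to be discrete or singular. Over invertible, geometrically decreasing filters with two invertible coefficients, the quadratic risk is of exact order $n^{-4\alpha/(4\alpha+d)}$. This is the rate of independent data in half the dimension. It is reached by a model selection procedure with penalty $\sqrt D/n$, which knows neither the filter, nor the law of the innovations, nor $\alpha$, and which keeps the usual rate on every geometrically $\tau$-mixing process. For first order autoregressions with bounded innovations, the exact order is $(\log n)/n$, for every $\alpha>0$ and every $d$.
\end{abstract}

\section{Introduction}
We observe $n$ consecutive values $X_1,\dots,X_n$ of a strictly stationary process in $\R^d$, and we want to recover the density $s$ of $X_1$ in squared $L^2$ loss. With independent data, a projection estimator of dimension $D$ has a variance of order $D/n$. A penalty of this size leads to the minimax rate $n^{-2\alpha/(2\alpha+d)}$ over Besov balls of regularity $\alpha$ (see Birg\'e \& Massart \cite{BM97}).

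This rate has also been the target for dependent data. Comte \& Merlev\`ede \cite{CM02} reached it under $\beta$-mixing. That assumption fails for the autoregression of Andrews \cite{An84},
\begin{equation}\label{andrews}
X_k=\tfrac12(X_{k-1}+\xi_k),\qquad (\xi_k)\ \text{independent fair bits}.
\end{equation}
To cover such examples, Lerasle \cite{Le09} worked with the coefficient $\tau$ of Dedecker \& Prieur \cite{DP05} and obtained the independent rate, adaptively, for real $\tau$-mixing processes. Data-driven penalties followed in \cite{Le11}. The same rates, sometimes with logarithmic factors, have been established under several forms of weak dependence \cite{GW10,BK16,DM17}, and in $\R^d$ under geometric $\tau$-mixing by Ammous, Dedecker \& Duval \cite{ADD23}.

A mixing class contains the independent sequences, so these rates cannot be improved uniformly over it. This says nothing about the motivating examples, namely linear processes whose innovations have no density. When the innovations do have a regular density, one can do better. In the spirit of Frees \cite{Fr94}, Saavedra \& Cao \cite{SC99} estimated the density of a moving average by a convolution, at the parametric rate. Schick \& Wefelmeyer \cite{SW07} extended this to invertible linear processes, and Truquet \cite{Tr19} to semiparametric autoregressions. These theorems put the regularity on the innovations. They exclude (\ref{andrews}), and they give no bound in terms of the regularity of $s$. To our knowledge, the minimax rate for linear processes was unknown when only $s$ is assumed regular.

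We find this rate, and it differs from both earlier answers. The last two lines of the following table are our results.
\begin{center}
\begin{tabular}{lcc}
class of processes & variance term & minimax risk\\ \hline
independent & $D/n$ & $n^{-2\alpha/(2\alpha+d)}$\\
linear, nontrivial filter & $\sqrt D/n$ & $n^{-4\alpha/(4\alpha+d)}$\\
first order autoregressive & $(\log D)/n$ & $(\log n)/n$
\end{tabular}
\end{center}
The upper and lower bounds match up to constants, and the estimators do not know the filter, the law of the innovations or $\alpha$.

The square root has a simple origin. The variance of a convolution estimator measures how concentrated $X_1$ becomes when one innovation is removed. What remains contains another copy of the innovation, so it is at least as spread out as what was removed, and it carries at least half of the dimension of $X_1$. Our lower bound shows that an even split does occur, however smooth $s$ is. In an autoregression, what remains contains a linear image of $X_1$ itself. A logarithm survives, and it is forced by perturbations of examples like (\ref{andrews}).

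Section 2 introduces the classes of processes and the first estimator. Sections 3 and 4 state the risk bounds for linear processes and for autoregressions. Section 5 gives the minimax theorems. The proofs are in Section 6, and the classical tools they use are collected in Section 7.

\section{Preliminaries}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|$ for the norm of $L^2(\R^d)$, and $\N=\{0,1,\dots\}$. Frequencies are row vectors. The Fourier transform is $f^*(t)=\int e^{\ii tx}f(x)dx$, and likewise for measures.

For $D\ge1$, let $\Gamma_D=[-D^{1/d},D^{1/d}]^d$. Let $S_D$ be the space of real functions in $L^2$ whose transform vanishes outside $\Gamma_D$, and let $s_D$ be the projection of $s$ on $S_D$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{norms}
\forall g\in S_D,\qquad \|g\|_\infty\le\sqrt D\,\|g\|,\qquad \Lip(g)\le\sqrt d\,D^{1/2+1/d}\|g\|.
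\end{equation}
For $\alpha,M>0$, let $\B_\alpha(M)$ be the set of densities such that
$$\|s\|\le M\quad\text{and}\quad\|s-s_D\|\le MD^{-\alpha/d}\ \text{ for all }D\ge1.$$
These are the densities in a ball of the Besov space $B_{\alpha,2,\infty}(\R^d)$, for one of its equivalent norms. They need not be bounded.

The letter $L$ denotes positive constants which may change at each occurrence. They depend only on $d,\alpha,M$ and on the constant $K$ below.

\subsection{Three classes of processes}
\subsubsection{Definitions and assumptions}
For an integrable random vector $Y$ and a $\sigma$-algebra $\mathcal F$, put
$$\tau(\mathcal F,Y)=\E\sup_{\Lip(g)\le1}\big|\E(g(Y)\mid\mathcal F)-\E g(Y)\big|.$$
For a stationary integrable process, let $\tau_k=\tau(\sigma(X_j,j\le0),X_k)$. Below, $K\ge1$ and $(\epsilon_k)_{k\in\Z}$ is an i.i.d.\ sequence in $\R^d$, with characteristic function $\varphi$.

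\medskip\noindent{\bf[GEO]} $\tau_k\le Ke^{-k/K}$ for all $k\ge1$.

\medskip\noindent{\bf[LIN]} $X_k=\sum_{j\ge0}C_j\epsilon_{k-j}$ and $\epsilon_k=\sum_{j\in\Z}B_jX_{k-j}$, where $\E|\epsilon_0|\le K$ and the $d\times d$ matrices $B_j,C_j$ have norm at most $Ke^{-|j|/K}$. For at least two indices $j$, the matrix $C_j$ is invertible and $|C_j^{-1}|\le K$.

\medskip\noindent{\bf[VAR]} $(X_k)$ is the stationary solution of $X_k=AX_{k-1}+\epsilon_k$, where $|\epsilon_0|\le K$ almost surely, $|A^{-1}|\le K$ and $|A^j|\le Ke^{-j/K}$ for all $j\ge0$.

\subsubsection{Properties}
Up to a change of $K$, {\bf[VAR]} implies {\bf[LIN]}. In turn {\bf[LIN]} implies {\bf[GEO]}: replacing $(\epsilon_j)_{j\le0}$ by an independent copy gives $\tau_k\le2\E|\epsilon_0|\sum_{j\ge k}|C_j|$.

We use the coupling of Dedecker \& Prieur \cite[Section 7.1]{DP05}. If $U$ is uniform on $[0,1]$ and independent of $\mathcal F\vee\sigma(Y)$, there is an $\mathcal F\vee\sigma(Y,U)$-measurable vector $Y^\circ$, distributed as $Y$ and independent of $\mathcal F$, such that
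\begin{equation}\label{coupling}
\E|Y-Y^\circ|=\tau(\mathcal F,Y).
\end{equation}

\subsubsection{Examples}
When $d=1$, the last condition of {\bf[LIN]} only keeps the process away from the independent ones. Thus every causal ARMA process with integrable innovations, no moving average root on the unit circle and at least two nonzero coefficients $C_j$ satisfies {\bf[LIN]} for some $K$.

The process (\ref{andrews}) satisfies {\bf[VAR]} and has a uniform marginal. With binomial innovations the marginal is a B-spline, so discrete innovations are compatible with any regularity of $s$. The vector of $r$ consecutive values of a causal real autoregression of exact order $r$ with bounded innovations also satisfies {\bf[VAR]}.

\subsection{Collection of candidates}
Put $q=\lceil(\log n)^2\rceil$, $N=\lfloor n/4\rfloor$ and $p=\lfloor n/(2q)\rfloor$. Let $\D_n$ be the set of powers of $2$ in $[1,n^2q^{-14}]$. We assume that $\D_n\neq\emptyset$ and $N+2q\le n/2$; for the finitely many other values of $n$, the estimator is set to $0$.

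Let $\M_n$ be the set of triples $m=(b,c,D_m)$, where $D_m\in\D_n$ and where $b=(b_j)_{|j|\le q}$ and $c=(c_j)_{0\le j\le q}$ are families of $d\times d$ matrices with entries in $2^{-q}\Z\cap[-n,n]$. Then $\log|\M_n|\le Lq^2$. We view $c$ as a guess for the filter and $b$ as a guess for its inverse, and we define $\hat s_m\in S_{D_m}$ by
$$\hat\varphi_b(t)=\frac1N\sum_{k=q+1}^{q+N}\exp\Big(\ii t\sum_{|j|\le q}b_jX_{k-j}\Big),\qquad
\hat s_m^*(t)={\bf1}_{\Gamma_{D_m}}(t)\prod_{j=0}^q\hat\varphi_b(tc_j).$$
This is a convolution estimator in the sense of \cite{SC99,SW07}. Truncated powers of an empirical characteristic function were used by Chesneau, Comte \& Navarro \cite{CCN13} to estimate convolution powers from independent data. If $b_0=c_0=I$ and all the other matrices vanish, $\hat s_m$ is the usual projection estimator.

\subsection{The estimator}
The candidates only use the first half of the sample. We compare them on the points $Y_l=X_{n-(p-l)q}$, $1\le l\le p$. Let $P_pg=p^{-1}\sum_lg(Y_l)$ and
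\begin{equation}\label{select}
\tilde s=\hat s_{\hat m},\qquad \hat m\in\arg\min_{m\in\M_n}\big\{\|\hat s_m\|^2-2P_p\hat s_m+\pen(m)\big\},\qquad \pen(m)=\frac{\sqrt{D_m}}n.
\end{equation}
This is a penalized hold-out rule (see Massart \cite{Ma07} for the independent case). It involves no unknown constant.

\section{Results for linear processes}
\begin{theo}\label{thlin}
Assume that $s\in\B_\alpha(M)$ and let $\rho=\min(1/4,\alpha/(2d))$. Under {\bf[LIN]},
\begin{equation}\label{oracle}
\E\|\tilde s-s\|^2\le L\inf_{D\in\D_n}\Big\{\|s-s_D\|^2+\frac{\sqrt D}n\Big\}+L\frac{(\log n)^{3/\rho}}n.
\end{equation}
Under {\bf[GEO]} alone, the same inequality holds with $D/n$ in place of $\sqrt D/n$.
\end{theo}
\rem The second statement is of the same kind as Theorem 4.1 of \cite{Le09}. It shows that nothing is lost in the rate if the linear model is wrong.

\rem We never prove that the selected filter is close to the true one. It is enough that one candidate is good, because the cost of the selection is of smaller order than $\sqrt D/n$. The price is computational: $\M_n$ has superpolynomial size, and we make no claim about moderate values of $n$.

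\section{Results for autoregressions}
\subsection{A minimum distance estimator}
The selection step (\ref{select}) is too costly under {\bf[VAR]}, so we fit the whole model. Let $\mathcal A$ be the set of laws $P'$ of processes which satisfy {\bf[VAR]} and have a marginal density $s'\in L^2$. For $z=(u,v)\in\R^{2d}$, put
$$\psi_{P'}(z)=\E_{P'}e^{\ii uX_1+\ii vX_0},\qquad\psi_n(z)=\frac1{n-1}\sum_{k=1}^{n-1}e^{\ii uX_{k+1}+\ii vX_k}.$$
Let $\ell(z)=\log(e+|z|)$ and $\Delta(\psi,\psi')=\sup_z|\psi(z)-\psi'(z)|/\ell(z)^3$. For $P'\in\mathcal A$ and an integer $D\ge n$, define
$$\crit(P',D)=\|s'-s'_D\|^2+\|s'\|^2\Big(\Delta(\psi_{P'},\psi_n)^2+\frac1n\Big)\log D.$$
Choose $(\check P,\check D)$ within $1/n$ of the infimum, and let $\check s$ be the marginal density of $\check P$. The pairs $(s',\psi_{P'}/\ell^3)$ lie in the separable space $L^2\times C_0$. The choice can therefore be made measurably, in a fixed countable set.

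\subsection{The risk bound}
\begin{theo}\label{thvar}
Under {\bf[VAR]}, if $s\in\B_\alpha(M)$ and $n\ge2$, then
$$\E\|\check s-s\|^2\le L\,\frac{\log n}n.$$
\end{theo}
\rem The estimator depends on $K$, but not on $\alpha$ or $M$. The dimension and the regularity only affect the constant $L$.

\section{Minimax results}
Let $R_n^{\rm LIN}$ be the infimum, over all estimators $\hat s$, of the supremum of $\E\|\hat s-s\|^2$ over the processes satisfying {\bf[LIN]} with $s\in\B_\alpha(M)$. Define $R_n^{\rm VAR}$ in the same way.

\begin{theo}\label{mmlin}
Let $\alpha>0$, and let $K$ and $M$ exceed a constant depending only on $d$. For $n$ large enough,
$$L^{-1}n^{-4\alpha/(4\alpha+d)}\le R_n^{\rm LIN}\le L\,n^{-4\alpha/(4\alpha+d)}.$$
The upper bound is achieved by $\tilde s$ for all $\alpha,K,M$ at once. The same estimator has risk at most $Ln^{-2\alpha/(2\alpha+d)}$ under {\bf[GEO]}. The lower bound already holds for the known filter $X_k=\epsilon_k+(\sqrt2-1)\epsilon_{k-1}$.
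\end{theo}

\begin{theo}\label{mmvar}
Let $\alpha>0$, and let $K$ and $M$ exceed a constant depending only on $\alpha$ and $d$. For $n$ large enough,
$$L^{-1}\frac{\log n}n\le R_n^{\rm VAR}\le L\,\frac{\log n}n.$$
The upper bound is achieved by $\check s$ for all $\alpha,M$ at once. The lower bound already holds for the known matrix $A=I/2$.
\end{theo}

\rem In both lower bounds the innovations have $C^\infty$ densities, which depend on $n$. Hence no Besov condition on $s$ can replace the assumptions on the innovations in the root-$n$ theorems of \cite{SC99,SW07}, if one wants a uniform bound on the $L^2$ risk.

\rem The densities in the lower bound of Theorem \ref{mmlin} decrease rapidly but do not have compact support. We do not determine the exact order under that additional constraint. The best rate for the one-dimensional marginal of an autoregression of order at least two, when only this marginal is assumed regular, is also left open.

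\section{Proofs}
\subsection{Proofs of the minimax results}
\subsubsection*{Proof of Theorem \ref{mmlin}}
For the upper bounds, apply Theorem \ref{thlin} with $D$ of order $n^{2d/(4\alpha+d)}$ under {\bf[LIN]}, and of order $n^{d/(2\alpha+d)}$ under {\bf[GEO]}. Both exponents are smaller than $2$, so $\D_n$ contains such values for large $n$.

We turn to the lower bound. Let $c=\sqrt2-1$. Fix a density $f$ in the Schwartz class with $f^*$ supported in $[-1,1]^d$, for instance the normalized square of a real Schwartz function with spectrum in $[-1/2,1/2]^d$. Put $f_c(x)=c^{-d}f(x/c)$ and $s_0=f*f_c$.

The torus $\T^d=(\R/2\pi\Z)^d$ carries its uniform probability, and $\|\cdot\|_\T$ is the corresponding $L^2$ norm. Let $R\ge1$ be an integer and $\Omega=20R$. Let $F$ be the product Fej\'er kernel with frequencies in $\{-R,\dots,R\}^d$. It is nonnegative and has mean $1$.

\begin{claim}{1}
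Let $v$ be a real trigonometric polynomial with frequencies in $\{-R,\dots,R\}^d$, with mean $0$ and $|v|\le1/2$. Then
$$g_v(x)=\tfrac12f(x)\big(F(\Omega x)+1+v(c\Omega x)\big)$$
is a density with the same second moments as $f$. If the innovations have density $g_v$, then $\epsilon_1+c\epsilon_0$ has density
$$s_v(x)=s_0(x)\big(1+\tfrac14(F*v)(\Omega x)\big).$$
\end{claim}
\begin{proof}[Proof of Claim 1]
The numbers $k$, $kc$ and $k/c=k(\sqrt2+1)$, for integers $|k|\le R$, belong to $\Z[\sqrt2]$, and their conjugates are bounded by $5R/2$. The product of a nonzero element of $\Z[\sqrt2]$ and its conjugate is a nonzero integer. Two of these numbers are therefore equal or at distance at least $1/(5R)$. It follows that two of the vectors $\Omega k$, $\Omega kc$, $\Omega k/c$, with $k\in\{-R,\dots,R\}^d$, are equal or differ by at least $4$ in some coordinate.

In particular $g_v^*=f^*$ near $0$. Since $g_v\ge f/4$, the first assertion follows.

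The density of $c\epsilon_0$ is $\frac12f_c(x)(F(\Omega x/c)+1+v(\Omega x))$. The convolution of $f(x)e^{\ii\omega x}$ and $f_c(x)e^{\ii\omega'x}$ equals $s_0(x)e^{\ii\omega x}$ if $\omega=\omega'$. It vanishes if $\omega$ and $\omega'$ differ by at least $4>1+1/c$ in some coordinate, because the spectra are then disjoint. As $c$ and $c^2$ are irrational, there are only two kinds of common frequencies. The frequency $0$ has coefficient $1$ on both sides. The frequency $\Omega k$, $k\ne0$, has coefficients $F_k/2$ and $v_k/2$, where $F_k,v_k$ are the Fourier coefficients of $F$ and $v$. This gives $s_v$.
\end{proof}

\begin{claim}{2}
There is an integer $\lambda=\lambda(d)$ with the following property. If $r\ge8$ is an integer and $R=\lambda r$, there are at least $2^{r^d/8}+1$ functions $h_\theta:\T^d\to\{-1,1\}$ with mean $0$ such that $\|F*F*(h_\theta-h_{\theta'})\|_\T\ge1/5$ for $\theta\ne\theta'$.
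\end{claim}
\begin{proof}[Proof of Claim 2]
Cut $\T^d$ into $r^d$ equal cubes, and cut each cube into two halves. For $\theta\in\{-1,1\}^{r^d}$, let $h_\theta$ take the values $\theta_j$ and $-\theta_j$ on the halves of the $j$th cube. A translation by $y$ changes $h_\theta$ on a set of measure at most $L_dr|y|$. The mass of $F$ outside $\{|y|\le y_0\}$ is at most $L_d/(Ry_0)$. With $y_0=1/(r\sqrt\lambda)$, Jensen's inequality gives
$$\|F*h_\theta-h_\theta\|_\T^2\le L_d/\sqrt\lambda\le1/64$$
for $\lambda$ large. Hence $\|F*F*h_\theta-h_\theta\|_\T\le1/4$. The Varshamov--Gilbert bound (Section 7.3) provides the required number of vectors $\theta$ with $\|h_\theta-h_{\theta'}\|_\T^2\ge1/2$. Finally, $2^{-1/2}-1/2>1/5$.
\end{proof}

\concl Take $r=\lfloor n^{1/(4\alpha+d)}\rfloor$, $R=\lambda r$ and $v_\theta=\gamma F*h_\theta$, where $\gamma^2=c_0r^d/n$ and $c_0\le1/4$ is a small constant. Then $|v_\theta|\le\gamma\le1/2$. By Claim 1, the corresponding moving averages satisfy {\bf[LIN]} for $K$ large, with $B_j=(-c)^jI$ for $j\ge0$.

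The spectrum of $s_0$ lies in $[-1,1]^d$. Thus $\|s_0(\cdot)w(\Omega\,\cdot)\|=\|s_0\|\,\|w\|_\T$ for every trigonometric polynomial $w$, and
$$\|s_{v_\theta}-s_0\|\le\gamma\|s_0\|,\qquad\|s_{v_\theta}-s_{v_{\theta'}}\|\ge\gamma\|s_0\|/20\quad(\theta\ne\theta').$$
The distance from $s_{v_\theta}$ to $S_D$ is at most $\gamma\|s_0\|$ for all $D\ge1$, and it vanishes for $D^{1/d}\ge21R^2$. Moreover $\gamma R^{2\alpha}\le\sqrt{c_0}\lambda^{2\alpha}$. Therefore $s_{v_\theta}\in\B_\alpha(M)$ if $M\ge2\|s_0\|$ and $c_0$ is small.

Since $g_{v_{\theta'}}\ge f/4$ and $|g_{v_\theta}-g_{v_{\theta'}}|\le\gamma f$, the $\chi^2$ divergence between these two densities is at most $4\gamma^2$. The sample is a function of $n+1$ innovations, so the Kullback divergence between two of its laws is at most $8c_0r^d$. For $c_0$ small, Lemma \ref{test}(i) gives
$$R_n^{\rm LIN}\ge\gamma^2/L\ge n^{-4\alpha/(4\alpha+d)}/L.\qquad\square$$

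\subsubsection*{Proof of Theorem \ref{mmvar}}
The upper bound is Theorem \ref{thvar}. For the lower bound, first let $d=1$ and $A=1/2$. Fix an integer $r>\alpha+1/2$, and put $\gamma=1/(2\sqrt n)$ and $h=\gamma^{1/(\alpha+1)}$. For $a\in\{0,\gamma\}$, take $\epsilon_0=\xi+h\zeta$, where $\zeta$ has a fixed $C^\infty$ density supported in $[-1,1]$ and $\xi$ is independent of $\zeta$, with
$$\p(\xi=k)=2^{-r}\binom rk\big(1+a(-1)^k\big),\qquad0\le k\le r.$$
The characteristic function of $\xi$ is
$$m_a(t)=\Big(\frac{1+e^{\ii t}}2\Big)^r+a\Big(\frac{1-e^{\ii t}}2\Big)^r.$$
The marginal density $s_a$ satisfies $s_a^*(t)=\mu_a(t)\chi(ht)$. Here $\mu_a(t)=\prod_{j\ge0}m_a(2^{-j}t)$, and $\chi$ is a fixed characteristic function which decreases faster than any power.

We have $|\mu_0(t)|=|\sin t/t|^r$. Since $|m_\gamma-m_0|(t)\le\gamma\min(1,|t|)$, we also have $|\mu_\gamma-\mu_0|\le L\gamma\ell$. Consequently
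\begin{equation}\label{close}
\int(1+t^2)^\alpha|s_\gamma^*-s_0^*|^2\le L\gamma^2h^{-2\alpha-2}=L,\qquad\|s_\gamma-s_0\|^2\le L\gamma^2h^{-2}\to0,
\end{equation}
where $L$ depends only on $\alpha$. Both processes thus belong to our class when $K$ and $M$ are large.

Now $m_a=1$ on $2\pi\Z$ and $m_a(\pi)=a$. Hence $\mu_a(2^k\pi)=a\mu_a(\pi/2)$ for every $k\ge0$, and $|\mu_\gamma(\pi/2)|\to(2/\pi)^r$. So, for large $n$, the inequality $|s_\gamma^*-s_0^*|(2^k\pi)\ge\gamma/L$ holds whenever $2^kh$ is below a small constant. This covers at least $(\log n)/L$ values of $k$. The function $s_\gamma-s_0$ is supported in a fixed interval. Bessel's inequality, applied to its $2$-periodization, gives
$$\|s_\gamma-s_0\|^2\ge\frac1L\sum_{k\in\Z}|s_\gamma^*-s_0^*|^2(k\pi)\ge\frac{\log n}{Ln}.$$

The sample is a function of the independent variables $X_1,\epsilon_2,\dots,\epsilon_n$. By (\ref{close}), the total variation distance between the two laws of $X_1$ tends to $0$. By Pinsker's inequality, the distance between the two laws of $(\epsilon_2,\dots,\epsilon_n)$ is at most $(n\gamma^2/2)^{1/2}=8^{-1/2}$. Lemma \ref{test}(ii) concludes.

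For $d>1$, add $d-1$ independent coordinates, each an autoregression with coefficient $1/2$ and innovations distributed as $\zeta$. The Sobolev norms stay bounded, the $L^2$ distance is multiplied by a constant, and the total variation distance is unchanged. $\square$

\subsection{Proof of Theorem \ref{thlin}}
We may assume that $n$ is large. Claim 1 is the source of the square root. Claims 2 and 3 exhibit a good candidate under each assumption, and Claim 4 treats the selection.

For a random vector $Y$ with independent copy $Y'$, put $Q_h(Y)=\p(|Y-Y'|\le h)$. The density of $X_0-X_0'$ is bounded by $\|s\|^2$, so
\begin{equation}\label{QX}
\forall h>0,\qquad Q_h(X_0)\le Lh^d.
\end{equation}
In Claims 1 to 3, we fix $D\in\D_n$ and put $h=D^{-1/d}/2$. Under {\bf[LIN]}, let $\varphi_j(t)=\varphi(tC_j)$ and $\Phi_J=\prod_{j\in J}\varphi_j$ for $J\subset\N$. Thus $s^*=\Phi_\N$.

\begin{claim}{1}
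Under {\bf[LIN]}, the function $T=\sum_{j=0}^q|\Phi_{\N\setminus\{j\}}|$ satisfies $\int_{\Gamma_D}T^2\le L(\sqrt D+q^2)$.
\end{claim}
\begin{proof}[Proof of Claim 1]
Write $Q(J)=Q_h(\sum_{j\in J}C_j\epsilon_{-j})$. By independence and (\ref{QX}),
\begin{equation}\label{split}
\forall J\subset\N,\qquad Q(J)\,Q(\N\setminus J)\le Q_{2h}(X_0)\le\delta^2,\qquad\text{where }\delta=L/\sqrt D.
\end{equation}
Let $k\in\N$, and choose $j\ne k$ with $|C_j^{-1}|\le K$. We have $|\Phi_{\N\setminus\{k\}}|\le|\varphi_j|$ and $|C_k|\le K$. Parts (ii) and (i) of Lemma \ref{fourier} therefore give
$$Q(\N\setminus\{k\})\le LQ(\{j\})\le LQ_{Kh}(\epsilon_0)\le LQ_{h/K}(\epsilon_0)\le LQ(\{k\}).$$
Together with (\ref{split}), this yields
\begin{equation}\label{loo}
Q(\N\setminus\{k\})\le L\delta.
\end{equation}

Summing (\ref{loo}) over $k$ would lose a power of $q$, so we group the indices. Let $k$ be the smallest index in $\{0,\dots,q\}$ such that $Q(\{0,\dots,k\})\le\delta$, and let $k=q$ if there is none. Put
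$$J_1=\{0,\dots,k-1\},\qquad J_2=\{k\},\qquad J_3=\{k+1,\dots,q\}.$$
If $J_1\neq\emptyset$, then $Q(J_1)>\delta$, and $Q(\N\setminus J_1)\le\delta$ by (\ref{split}). If $J_3\ne\emptyset$, then $Q(\{0,\dots,k\})\le\delta$ and $|\Phi_{\N\setminus J_3}|\le|\Phi_{\{0,\dots,k\}}|$. Using (\ref{loo}) for $J_2$ and Lemma \ref{fourier}(ii), we obtain, for each nonempty $J_l$,
\begin{equation}\label{parts}
\int_{\Gamma_D}|\Phi_{\N\setminus J_l}|^2\le LD\delta\le L\sqrt D.
\end{equation}

Fix $t$. An index $j$ with $|\varphi_j(t)|>1/2$ contributes at most $2|s^*(t)|$ to $T(t)$. Suppose that $J_l$ contains exactly $r\ge1$ indices with $|\varphi_j(t)|\le1/2$. Each of them contributes at most $2^{1-r}|\Phi_{\N\setminus J_l}(t)|$, and $r2^{1-r}\le1$. Thus
$$T\le2(q+1)|s^*|+\sum_{l:\,J_l\ne\emptyset}|\Phi_{\N\setminus J_l}|,$$
and the claim follows from (\ref{parts}).
\end{proof}

\begin{claim}{2}
Under {\bf[LIN]}, some deterministic $m\in\M_n$ with $D_m=D$ satisfies $\E\|\hat s_m-s_D\|^2\le L(\sqrt D+q^2)/n$.
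\end{claim}
\begin{proof}[Proof of Claim 2]
Let $b_j,c_j$ approximate $B_j,C_j$ within $2^{-q}$ in each entry. Let $\bar\varphi$ be the empirical characteristic function of $\epsilon_{q+1},\dots,\epsilon_{q+N}$, and put
$$G(t)=\prod_{j\le q}\bar\varphi(tC_j)\prod_{j>q}\varphi_j(t).$$
Since $q\ge(\log n)^2$, the quantities
$$\E\Big|\epsilon_k-\sum_{|j|\le q}b_jX_{k-j}\Big|,\qquad\max_{j\le q}|c_j-C_j|,\qquad\sum_{j>q}|C_j|$$
are at most $Ln^{-8}$. Comparing the products factor by factor gives $\E|\hat s_m^*(t)-G(t)|\le Lq|t|n^{-8}$ on $\Gamma_D$. This difference is bounded by $2$, and both $|t|$ and the volume of $\Gamma_D$ are at most $Ln^2$. Hence $\int_{\Gamma_D}\E|\hat s_m^*-G|^2\le L/n$.

For complex numbers $a_j,a_j'$ in the unit disc, telescoping twice shows that
$$\Big|\prod_ja_j'-\prod_ja_j-\sum_j(a_j'-a_j)\prod_{l\ne j}a_l\Big|\le\Big(\sum_j|a_j'-a_j|\Big)^2.$$
With $e_j=\bar\varphi(tC_j)-\varphi_j(t)$, we deduce
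$$|G(t)-s^*(t)|\le\sum_{j\le q}|e_j|\,|\Phi_{\N\setminus\{j\}}(t)|+\Big(\sum_{j\le q}|e_j|\Big)^2.$$
Each $e_j$ is a mean of $N$ bounded, centered, independent variables, so $\E|e_j|^4\le L/n^2$. By Minkowski's inequality,
$$\E|G(t)-s^*(t)|^2\le LT(t)^2/n+Lq^4/n^2.$$
We integrate over $\Gamma_D$ and apply Claim 1. The last term contributes $Lq^4D/n^2\le L\sqrt D/n$, because $\sqrt D\le nq^{-7}$.
\end{proof}

\begin{claim}{3}
Under {\bf[GEO]}, the projection estimator $\hat s_m$ with $D_m=D$ satisfies $\E\|\hat s_m-s_D\|^2\le LD/n$.
\end{claim}
\begin{proof}[Proof of Claim 3]
For $j\ge1$, let $X_j^\circ$ be given by (\ref{coupling}) with $\mathcal F=\sigma(X_k,k\le0)$. We use the functions $\Lambda_h$ and $\kappa$ of (\ref{fejer}). Since ${\bf1}_{\Gamma_D}\le2^d\Lambda_h$, expanding the variance gives
$$\E\|\hat s_m-s_D\|^2\le\frac{LD}N\Big(1+\sum_{j\ge1}(w_j)_+\Big),\qquad w_j=\E\kappa\Big(\frac{X_j-X_0}h\Big)-\E\kappa\Big(\frac{X_j^\circ-X_0}h\Big).$$
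Let $r=e^{-j/(4K)}$, so that $\tau_j\le Kr^4$. If $h\ge r^2$, then $w_j\le L\tau_j/h\le Lr^2$, since $\kappa$ is Lipschitz. If $h<r^2$, we use $0\le\kappa(y)\le\min(1,L|y|^{-2})$ and (\ref{QX}):
$$w_j\le\p(|X_j-X_0|\le r)+Lr^2\le Q_{2r}(X_0)+\tau_j/r+Lr^2\le Lr.$$
These bounds are summable in $j$.
\end{proof}

\begin{claim}{4}
Under {\bf[GEO]}, with probability at least $1-Ln^{-4}$,
$$\forall m\in\M_n,\qquad\|\tilde s-s\|^2\le3\|\hat s_m-s\|^2+4\,\pen(m)+Lq^{3/(2\rho)}/n.$$
\end{claim}
\begin{proof}[Proof of Claim 4]
Let $D\in\D_n$ and $g\in S_D$ with $\|g\|=1$. By (\ref{norms}),
\begin{equation}\label{weak}
\int g^2s\le\|s_{\sqrt D}\|_\infty+\|g\|_\infty\|s-s_{\sqrt D}\|\le MD^{1/4}+MD^{1/2-\alpha/(2d)}\le2MD^{1/2-\rho}.
\end{equation}

Apply (\ref{coupling}) successively to $Y_1,\dots,Y_p$. At step $l$, let $\mathcal F$ be generated by the values of the process at least $q$ steps before $Y_l$ and by the uniform variables already used. We obtain i.i.d.\ vectors $Y_l^\circ$ with density $s$, independent of all the candidates, with $\E|Y_l-Y_l^\circ|=\tau_q\le Ln^{-8}$. By Markov's inequality, $p^{-1}\sum_l|Y_l-Y_l^\circ|\le n^{-4}$ with probability at least $1-Ln^{-4}$. On this event, (\ref{norms}) shows that replacing the $Y_l$ by the $Y_l^\circ$ changes $P_pg$ by at most $L/n$, for all $g$ as above.

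Let $\nu(g)=P_pg-\int gs$. For $m,m'\in\M_n$, put $g_{m,m'}=(\hat s_m-\hat s_{m'})/\|\hat s_m-\hat s_{m'}\|$, with $0/0=0$. Conditionally on the candidates, apply Bernstein's inequality to the $Y_l^\circ$ and to each $g_{m,m'}$, with $x=\log(n^4|\M_n|^2)$. Note that $x/p\le Lq^3/n$. By (\ref{weak}), with probability at least $1-Ln^{-4}$, we have for all $m,m'$ and $D=D_m\vee D_{m'}$
\begin{equation}\label{dev}
4\nu(g_{m,m'})^2\le L\frac{q^3D^{1/2-\rho}}n+L\frac{q^6D}{n^2}\le\frac{\sqrt D}n+L\frac{q^{3/(2\rho)}}n.
\end{equation}
In the last step, we used Young's inequality for the first term, and $\sqrt D\le nq^{-7}$ with $n$ large for the second.

By the definition of $\hat m$,
$$\|\tilde s-s\|^2\le\|\hat s_m-s\|^2+\pen(m)-\pen(\hat m)+2\nu(\tilde s-\hat s_m).$$
Moreover,
$$2\nu(\tilde s-\hat s_m)\le\tfrac14\|\tilde s-\hat s_m\|^2+4\nu(g_{\hat m,m})^2\le\tfrac12\|\tilde s-s\|^2+\tfrac12\|\hat s_m-s\|^2+4\nu(g_{\hat m,m})^2.$$
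We conclude by (\ref{dev}), where $\sqrt D/n\le\pen(m)+\pen(\hat m)$.
\end{proof}

\concl We always have $\|\tilde s-s\|^2\le Ln^2$, so the exceptional event of Claim 4 contributes at most $Ln^{-2}$ to the risk. Apply Claim 4 to the candidate of Claim 2 or of Claim 3, and use $\|\hat s_m-s\|^2=\|s-s_D\|^2+\|\hat s_m-s_D\|^2$. The theorem follows by minimizing over $D\in\D_n$. $\square$

\subsection{Proof of Theorem \ref{thvar}}
Let $P$ be the true law and $\psi=\psi_P$. Every process in $\mathcal A$ is bounded by $B=K^2/(1-e^{-1/K})\ge1$. We put $x_0=1/(2B)$. Claim 1 is the only probabilistic step. Claims 2 and 3 show that two autoregressions which are close for $\Delta$ have close densities.

\begin{claim}{1}
The variable $Z=\sqrt n\,\Delta(\psi,\psi_n)$ satisfies $\E Z^4\le L$.
\end{claim}
\begin{proof}[Proof of Claim 1]
The sum defining $\psi_n(z)$ is a function of the bounded independent variables $X_1,\epsilon_2,\dots,\epsilon_n$. Changing one of them changes this sum by at most
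$$\sum_{j\ge0}\min(2,L|z|e^{-j/K})\le L\ell(z).$$
By McDiarmid's inequality, $W(z)=\sqrt n(\psi_n-\psi)(z)$ has norm at most $L\sqrt r\,\ell(z)$ in $L^r(\p)$, for all $r\ge1$. The function $W$ is the transform of a signed measure carried by a fixed ball. By Lemma \ref{local} and Minkowski's inequality, the same bound holds for the supremum of $|W|$ on the unit ball around $z$.

For $k\ge1$, the set $\{k\le\ell<k+1\}$ is covered by $Le^{2dk}$ unit balls centered in it. Taking $r=4k$, we see that the supremum of $|W|$ on this set has $L^4(\p)$ norm at most $Lk^{3/2}$. Hence $(\E Z^4)^{1/4}\le L\sum_kk^{-3/2}$.
\end{proof}

In the next two claims, $P'\in\mathcal A$ has matrix $A'$, innovations with characteristic function $\varphi'$, and density $s'$. We put $\eta=\Delta(\psi,\psi_{P'})$. Let $\sigma$ be the signed measure obtained by applying one step of the chain $P'$ to the density $s$ and subtracting $s$. It has total mass $0$, it is carried by a ball of radius $L$, and
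$$\sigma^*(u)=\varphi'(u)s^*(uA')-s^*(u)=\varphi'(u)s^*(uA')-\varphi(u)s^*(uA).$$

\begin{claim}{2}
We have $\int\ell^2|\sigma^*|^2\le L\eta^2$.
\end{claim}
\begin{proof}[Proof of Claim 2]
Fix $u$ and put $x=u(A-A')$. Recall that $\psi(u,v)=\varphi(u)s^*(uA+v)$, and similarly for $P'$. Let $|w|\le1+|x|$. Comparing $\psi$ and $\psi_{P'}$ at $(u,w-uA')$ and at $(0,w)$, we get
\begin{equation}\label{id1}
|\varphi(u)s^*(x+w)-\varphi'(u)s^*(w)|\le L\eta\ell(u)^3.
\end{equation}
Combining (\ref{id1}) with its special case $w=0$ gives
\begin{equation}\label{id2}
|\varphi(u)|\,|s^*(x+w)-s^*(x)s^*(w)|\le L\eta\ell(u)^3.
\end{equation}

We now choose $w$ to make the second factor large. Suppose that $x\ne0$. Let $X,X'$ be independent with density $s$, and let $V=x(X-X')/|x|$. This real variable is bounded by $2B$, and its density is bounded by $L$.
\begin{itemize}
\item If $|x|\ge x_0$, take $w=-x$. The second factor is $2\E\sin^2(|x|V/2)$. It is at least $1/L$, because $\p(|\sin(|x|V/2)|\le a)\le La$ for all $a>0$, uniformly in $|x|\ge x_0$.
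\item If $|x|<x_0$, take $w=x_0x/|x|$. The second factor is the modulus of
$$2\E\big[e^{\ii(x+w)(X+X')/2}\sin(|x|V/2)\sin(x_0V/2)\big].$$
The phase is at most $1$ in absolute value and the arguments of the sines are at most $1/2$. The real part is thus at least $|x|\,\E V^2/L\ge|x|/L$.
\end{itemize}
In both cases, (\ref{id2}) yields
\begin{equation}\label{id3}
|\varphi(u)|\min(1,|x|)\le L\eta\ell(u)^3.
\end{equation}

Now write
$$\sigma^*(u)=\big[\varphi'(u)-\varphi(u)s^*(x)\big]s^*(uA')+\varphi(u)\big[s^*(x)s^*(uA')-s^*(uA'+x)\big].$$
Let $G=(s^*)^\sharp$, in the notation of Lemma \ref{local}. The second bracket is at most $L\min(1,|x|)(G(uA)+G(uA'))$ in modulus; for $|x|\le1$, this follows from the mean value theorem. By (\ref{id1}) and (\ref{id3}),
$$|\sigma^*(u)|\le L\eta\ell(u)^3\big(G(uA)+G(uA')\big).$$
Since $s\in\B_\alpha(M)$, a sum over dyadic shells gives $\int\ell^8|s^*|^2\le L$. Hence $\int\ell^8G^2\le L$ by Lemma \ref{local}. A change of variables finishes the proof, because the inverses of $A$ and $A'$ are bounded by $K$.
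\end{proof}

\begin{claim}{3}
For all $D\ge2$, we have $\|s_D-s'_D\|^2\le L\|s'\|^2\eta^2\log D$.
\end{claim}
\begin{proof}[Proof of Claim 3]
Put $t_j=t(A')^j$ and $\Pi_j(t)=\prod_{l<j}\varphi'(t_l)$. The sequence $\Pi_j(t)s^*(t_j)$ starts at $s^*(t)$ and converges to $s'^*(t)$. Summing its increments, we find
\begin{equation}\label{series}
s'^*(t)-s^*(t)=\sum_{j\ge0}\Pi_j(t)\sigma^*(t_j).
\end{equation}
We have $s'^*(t)=\Pi_j(t)s'^*(t_j)$, and $|s'^*|\ge1/2$ on the ball of radius $x_0$. Hence
\begin{equation}\label{low}
|t_j|\le x_0\ \Longrightarrow\ |\Pi_j(t)|\le2|s'^*(t)|.
\end{equation}

Let $t\in\Gamma_D$. Let $j_*$ be the last index with $|t_{j_*}|>x_0$, and let $j_*=-1$ if there is none. By Claim 2 and Lemma \ref{local}, $|\nabla\sigma^*|\le L\eta$ on the unit ball. Since $\sigma^*(0)=0$ and $\sum_{j>j_*}|t_j|\le L$, the terms $j>j_*$ contribute at most $L\eta|s'^*(t)|$ to (\ref{series}).

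For $j\le j_*$, we have $x_0<Ke^{-(j_*-j)/K}|t_j|$, so that $\ell(t_j)\ge(1+j_*-j)/L$. This shows that $j_*\le L\log D$ and that $\sum_{j\le j_*}\ell(t_j)^{-2}\le L$. With $H=\ell^2|\sigma^*|^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|s'^*(t)-s^*(t)|^2\le L\eta^2|s'^*(t)|^2+L\sum_{j\le L\log D}|\Pi_j(t)|^2H(t_j).
\end{equation}

Fix $j$, and tile $\R^d$ by cubes $U$ of side $x_0/\sqrt d$. As a function of $u=t_j$, the quantity $\Pi_j(t)$ is a characteristic function. Lemma \ref{fourier}(iii) and (\ref{low}) therefore give, for every $U$,
$$\int_{\{t:\,t_j\in U\}}|\Pi_j(t)|^2dt\le2^d\int_{\{t:\,|t_j|\le x_0\}}|\Pi_j(t)|^2dt\le L\|s'\|^2.$$
By Lemma \ref{local} and Claim 2, $\sum_U\sup_UH\le L\int\ell^2((\sigma^*)^\sharp)^2\le L\eta^2$. Each term of the sum in (\ref{cs}) thus has integral at most $L\|s'\|^2\eta^2$.
\end{proof}

\concl Let $D_0=\lceil n^{\max(1,\,d/(2\alpha))}\rceil$, so that $\|s-s_{D_0}\|^2\le M^2/n$. Since $P\in\mathcal A$,
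$$\crit(\check P,\check D)\le\crit(P,D_0)+\frac1n\le L(1+Z^2)\frac{\log n}n.$$
Apply Claim 3 with $P'=\check P$ and $D=D_0\vee\check D$. As $\check D\ge n$, we have $\log D\le L\log\check D$. The triangle inequality gives $\eta^2\le2(1+Z^2)(\Delta(\psi_{\check P},\psi_n)^2+1/n)$. Therefore
\begin{align*}
\|\check s-s\|^2&\le2\|s-s_D\|^2+2\|\check s-\check s_D\|^2+\|s_D-\check s_D\|^2\\
&\le\frac{2M^2}n+L(1+Z^2)\,\crit(\check P,\check D)\le L(1+Z^2)^2\frac{\log n}n.
\end{align*}
We take expectations and use Claim 1. $\square$

\section{Appendix}
\subsection{Fourier inequalities}
Let $\Lambda_h(t)=\prod_{l\le d}(1-h|t_l|)_+$ and $\kappa(y)=\prod_{l\le d}\big(\sin(y_l/2)/(y_l/2)\big)^2$, where $t_l,y_l$ now denote coordinates. Then
\begin{equation}\label{fejer}
\int\Lambda_h(t)e^{\ii ty}dt=h^{-d}\kappa(y/h).
\end{equation}
The next two lemmas are classical. In the first one, (ii) is a form of Esseen's inequalities \cite{Es68} and (iii) goes back to Wiener (see \cite{Sh75}).

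\begin{lemma}\label{fourier}
Let $Y$ be a random vector in $\R^d$ with characteristic function $\chi$.

(i) For all $h>0$ and $\lambda\ge1$, $Q_{\lambda h}(Y)\le L_{d,\lambda}Q_h(Y)$.

(ii) If $h=D^{-1/d}/2$, then $L_d^{-1}DQ_h(Y)\le\int_{\Gamma_D}|\chi|^2\le L_dDQ_h(Y)$.

(iii) For every translate $U$ of $[-a/2,a/2]^d$, $\int_U|\chi|^2\le2^d\int_{[-a,a]^d}|\chi|^2$.
\end{lemma}
\begin{proof}
Let $(\pi_z)_{z\in\Z^d}$ be the masses that $Y$ gives to the cubes of a grid of diameter $h$. For every $z'$, we have $\sum_z\pi_z\pi_{z+z'}\le\sum_z\pi_z^2\le Q_h(Y)$. This proves (i). Since $\kappa(y)\le L_d\prod_l(1+y_l^2)^{-1}$, it also gives $\E\kappa((Y-Y')/h)\le L_dQ_h(Y)$. By (\ref{fejer}), for all $h>0$ and $u\in\R^d$,
$$\int\Lambda_h(t-u)|\chi(t)|^2dt=h^{-d}\,\E\big[e^{\ii u(Y-Y')}\kappa((Y-Y')/h)\big].$$
For (ii), take $u=0$ and use $\Lambda_{2h}\le{\bf1}_{\Gamma_D}\le2^d\Lambda_h$, noting that $\kappa$ is bounded below on the unit ball. For (iii), take $h=1/a$ and let $u$ be the center of $U$. As $\kappa\ge0$, the right side is at most its value at $u=0$.
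\end{proof}

\begin{lemma}\label{local}
Let $g$ be the Fourier transform of a finite signed measure on $\R^k$ carried by $\{|x|\le R\}$, and let $g^\sharp(u)=\sup_{|v-u|\le1}(|g(v)|+|\nabla g(v)|)$. Then $g^\sharp\le|g|*w$, where $w$ is bounded, decreases faster than any power, and depends only on $k$ and $R$. In particular, $\int\ell^a(g^\sharp)^2\le L_{a,k,R}\int\ell^a|g|^2$ for every $a\ge0$.
\end{lemma}
\begin{proof}
The measure is unchanged when multiplied by a smooth compactly supported function equal to $1$ on the ball. Hence $g=g*w_0$ for a fixed Schwartz function $w_0$, and we take $w=w_0^\sharp$. The last assertion follows from Young's convolution inequality and $\ell(u+v)\le2\ell(u)\ell(v)$.
\end{proof}

\subsection{Concentration inequalities}
Both inequalities below can be found in Massart \cite{Ma07}.

\medskip\noindent{\bf Bernstein's inequality.} If $Y_1,\dots,Y_p$ are i.i.d.\ and $g$ is bounded, then, with probability at least $1-2e^{-x}$,
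$$\Big|\frac1p\sum_lg(Y_l)-\E g(Y_1)\Big|\le\sqrt{\frac{2x\,\E g(Y_1)^2}p}+\frac{x\|g\|_\infty}p.$$

\noindent{\bf McDiarmid's inequality.} Let $W$ be a real function of $n$ independent variables which changes by at most $a$ when one of them is changed. Then $\p(|W-\E W|>y)\le2\exp(-2y^2/(na^2))$.

\subsection{Testing inequalities}
We use Lemma 2.9 and Theorems 2.5 and 2.2 of Tsybakov \cite{Ts09}. The first is the Varshamov--Gilbert bound: for $k\ge8$, the set $\{-1,1\}^k$ contains at least $2^{k/8}+1$ points which differ pairwise in at least $k/8$ coordinates. The other two give the following.

\begin{lemma}\label{test}
Let $P_0,\dots,P_J$ be laws of the sample whose marginal densities are pairwise at $L^2$ distance at least $\delta$. In each of the following cases, every estimator has quadratic risk at least an absolute constant times $\delta^2$ under one of these laws:

(i) $J\ge2$, and the Kullback divergence of each $P_j$ from $P_0$ is at most $(\log J)/16$;

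(ii) $J=1$, and the total variation distance between $P_0$ and $P_1$ is at most $1/2$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{ADD23} S.~Ammous, J.~Dedecker and C.~Duval. Adaptive directional estimator of the density in $\R^d$ for independent and mixing sequences. arXiv:2305.13572, 2023.
\bibitem{An84} D.~W.~K. Andrews. Non-strong mixing autoregressive processes. {\em J. Appl. Probab.}, 21:930--934, 1984.
\bibitem{BK16} K.~Bertin and N.~Klutchnikoff. Pointwise adaptive estimation of the marginal density of a weakly dependent process. arXiv:1604.00039, 2016.
\bibitem{BM97} L.~Birg\'e and P.~Massart. From model selection to adaptive estimation. In {\em Festschrift for Lucien Le Cam}, pages 55--87. Springer, 1997.
\bibitem{CCN13} C.~Chesneau, F.~Comte and F.~Navarro. Fast nonparametric estimation for convolutions of densities. {\em Canad. J. Statist.}, 41:617--636, 2013.
\bibitem{CM02} F.~Comte and F.~Merlev\`ede. Adaptive estimation of the stationary density of discrete and continuous time mixing processes. {\em ESAIM Probab. Stat.}, 6:211--238, 2002.
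\bibitem{DM17} J.~Dedecker and F.~Merlev\`ede. Density estimation for $\tilde\beta$-dependent sequences. {\em Electron. J. Stat.}, 11:981--1021, 2017.
\bibitem{DP05} J.~Dedecker and C.~Prieur. New dependence coefficients. Examples and applications to statistics. {\em Probab. Theory Related Fields}, 132:203--236, 2005.
\bibitem{Es68} C.-G. Esseen. On the concentration function of a sum of independent random variables. {\em Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.
\bibitem{Fr94} E.~W. Frees. Estimating densities of functions of observations. {\em J. Amer. Statist. Assoc.}, 89:517--525, 1994.
\bibitem{GW10} I.~Gannaz and O.~Wintenberger. Adaptive density estimation under weak dependence. {\em ESAIM Probab. Stat.}, 14:151--172, 2010.
\bibitem{Le09} M.~Lerasle. Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes. {\em Math. Methods Statist.}, 18:59--83, 2009.
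\bibitem{Le11} M.~Lerasle. Optimal model selection for density estimation of stationary data under various mixing conditions. {\em Ann. Statist.}, 39:1852--1877, 2011.
\bibitem{Ma07} P.~Massart. {\em Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics 1896. Springer, 2007.
\bibitem{SC99} A.~Saavedra and R.~Cao. Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. {\em Stochastic Process. Appl.}, 80:129--155, 1999.
\bibitem{SW07} A.~Schick and W.~Wefelmeyer. Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. {\em Ann. Statist.}, 35:815--843, 2007.
\bibitem{Sh75} H.~S. Shapiro. Majorant problems for Fourier coefficients. {\em Quart. J. Math. Oxford}, 26:9--18, 1975.
\bibitem{Tr19} L.~Truquet. Root-$n$ consistent estimation of the marginal density in semiparametric autoregressive time series models. {\em Bernoulli}, 25:2107--2136, 2019.
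\bibitem{Ts09} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
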